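# The No-Gap Second-Order Necessary Condition Can Be Improved for Smooth Nonlinear Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the strongest necessary condition for a local minimum that uses only the gradients and Hessians at the point. The equality constraints are assumed to have independent gradients. Ben-Tal's condition is the strongest one for functions with Lipschitz Hessians. We show that it is not the strongest for $C^3$ functions, and we give an explicit further condition. The strongest condition for the Hölder class $C^{3,\alpha}$ is different for every $\alpha\in[0,1]$, and from $\alpha=1$ on it equals the one for quartic polynomials. This last condition cannot be tested one critical direction at a time, and deciding it is $\exists\forall\mathbb R$-complete. The separations and lower bounds hold under the Mangasarian–Fromovitz constraint qualification.

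**Key Words.** Nonlinear programming, second-order conditions, nonunique multipliers, Hölder classes, real polynomial hierarchy.

## 1. Introduction

We ask how far the second-order conditions of Ben-Tal (Ref. 1) can be improved for the problem

$$
\text{(NLP)}\qquad \min f^0(x),\quad\text{subject to}\quad f^k(x)\le 0,\ \ k=1,\dots,P,\qquad h^j(x)=0,\ \ j=1,\dots,m,
$$

where $x\in R^n$. The point under test is the origin. Inactive constraints are dropped, and all the functions vanish at $0$. Throughout, $m<n$ and *the gradients $\nabla h^j(0)$ are linearly independent*. Gradients are rows, a prime denotes transposition, and $k$ runs over $0,\dots,P$ unless stated otherwise. Four objects will be needed:

(i) the *datum* of the problem, which is the list of second-order Taylor polynomials
$$p^k(x)=a^kx+\tfrac12x'H^kx\ \text{ of } f^k,\qquad r^j(x)=b^jx+\tfrac12x'G^jx\ \text{ of } h^j;$$

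(ii) the cone of *critical directions* and the associated index sets,
$$D\triangleq\{d: a^kd\le0,\ b^jd=0\ \text{ for all } k,j\},\qquad \Lambda(d)\triangleq\{k:a^kd=0\};$$

(iii) the *multipliers*, that is, the pairs $(y,\mu)$ with $y\ge0$ and $\sum y_k=1$ for which $L=\sum y_kf^k+\sum\mu_jh^j$ has zero gradient at $0$;

(iv) for a class $\mathcal K$ of functions, the set $M(\mathcal K)$ of data of those problems, of any size, whose functions lie in $\mathcal K$ and which have a local minimum at $0$.

Membership in $M(\mathcal K)$ is a necessary condition for problems of class $\mathcal K$, and it implies every other such condition on the datum. It is therefore the *best second-order necessary condition* for $\mathcal K$. We write $C^{i,\alpha}$ for the functions whose $i$th derivatives are $\alpha$-Hölder near $0$, with $C^{3,0}=C^3$. The polynomials of degree at most four form the class $\Pi_4$.

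Let $B$ be the set of data such that, for every $d\in D$, no $z$ solves

$$a^kz+d'H^kd<0,\quad k\in\Lambda(d),\qquad b^jz+d'G^jd=0,\quad j=1,\dots,m. \tag{1}$$

The equivalent dual form is that every $d\in D$ has a multiplier with $d'\nabla^2L\,d\ge0$. Theorems 3.1 and 3.2 of Ref. 1 say that $M(C^2)\subset B$. Strict inequality for all nonzero $d\in D$ is sufficient for a local minimum, so there seems to be no room for improvement. Table 1 shows how much room there is.

**Table 1.** The best second-order necessary condition for Problem (NLP).

| Class | Best condition | Complexity |
|---|---|---|
| $C^2$, $C^{2,1}$ | Ben-Tal's condition | in $\forall\mathbb R$ |
| $C^{3,\alpha}$, $0\le\alpha<1$ | strictly stronger, and different for each $\alpha$ | $\exists\forall\mathbb R$-hard |
| $C^{3,1}$, $C^4$, $C^\infty$, analytic, $\Pi_4$ | one common condition, strictly stronger than all the above | $\exists\forall\mathbb R$-complete |

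We add four comments.

(i) Part of the improvement is an explicit rule for gradients and Hessians (Theorem 2.2 and Corollary 2.2). It already has an effect with two variables and two constraints.

(ii) The separations and hardness results use inequalities only, and they hold under the Mangasarian–Fromovitz constraint qualification (MFCQ). On the other hand, nothing can be gained if the multiplier is unique or if $D$ contains no line (Proposition 2.1).

(iii) Condition (1) examines each critical direction separately. For smooth problems, a proof of nonoptimality from the datum may need all of them at once (Theorem 3.2).

(iv) The dual sufficient condition of Ref. 1 cannot be weakened in any of these classes (Section 5).

Conditions with direction-dependent multipliers were also obtained in Refs. 2 and 3; Ref. 4 presents the resulting no-gap theory. Gfrerer (Ref. 5) showed that conditions of this kind are, in a certain sense, the best that second-order analysis can give. The first row of Table 1 is an elementary result of that type, and we claim no novelty for it. The improvements of Arutyunov (Ref. 6) and Gfrerer (Ref. 7) address degenerate constraints and are valid for $C^2$ functions. By the first row, no such condition can exclude a datum in $B$ under our assumptions. To our knowledge, the other two rows are new.

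Third-order conditions along curves are classical (Ref. 8), but they contain third derivatives. Our starting point is that something remains of them after those derivatives are eliminated. There is an analogy with Nesterov's discovery (Ref. 9) that second-order methods can profit from smoothness of third derivatives which they never evaluate.

As in Ref. 1, inequalities are treated first (Sections 2 and 3), and equalities are then removed by elimination (Section 4).

## 2. Necessary Conditions for Problems with Inequalities Only

Here and in Section 3, $m=0$. Let $Y$ be the polytope of multipliers, and put $H(y)=\sum y_kH^k$. For a list $c=(c^k)$ of homogeneous cubic forms, define

$$\Phi_c(x)\triangleq\max_k\,[p^k(x)+c^k(x)].$$

We use two facts repeatedly. At a local minimum, $\max_kf^k\ge0$ near $0$. Conversely, if $\max_kf^k(x)>0$ for all small $x\neq0$, then $0$ is a local minimizer.

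**Lemma 2.1.** (a) If $p\in M(C^3)$, then $\Phi_c(x)\ge-o(|x|^3)$ for some $c$.

(b) Let $0<\alpha\le1$. Then $p\in M(C^{3,\alpha})$ if and only if, for some $c$ and $K$,

$$\Phi_c(x)\ge-K|x|^{3+\alpha}\quad\text{near }0. \tag{2}$$

**Proof.** For (a) and the necessity in (b), let $c^k$ be the cubic Taylor term of $f^k$. If (2) holds, put
$$f^k=p^k+c^k+(K+1)|x|^{3+\alpha}.$$
These functions are in $C^{3,\alpha}$ and have datum $p$. Their maximum is positive for small $x\ne0$. □

For $\alpha=1$, the functions just constructed are polynomials. This gives the upper limit to all improvements.

**Corollary 2.1.** If $\Pi_4\subset\mathcal K\subset C^{3,1}$, then $M(\mathcal K)=M(\Pi_4)$.

**Theorem 2.1.** $M(C^2)=M(C^{2,1})=B$.

**Proof.** By Ref. 1, it suffices to show that $B\subset M(C^{2,1})$. Hoffman's bound (Ref. 10) states that $\operatorname{dist}(x,D)\le C\max_k(a^kx)_+$. Hence any $x$ with $a^kx\le O(|x|^2)$ for all $k$ can be written as

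$$x=d+e,\qquad d\in D,\qquad |e|=O(|x|^2). \tag{3}$$

Let $p\in B$. If $\Phi_0(x)\le0$, then (3) applies. Choose $y\in Y$ with $d'H(y)d\ge0$. Then $\Phi_0(x)\ge\sum y_kp^k(x)=\frac12x'H(y)x$, so that

$$\Phi_0(x)\ge-K|x|^3\quad\text{near }0. \tag{4}$$

The constant is uniform because $Y$ is bounded, and (4) is trivial when $\Phi_0(x)>0$. Now take $f^k=p^k+(K+1)|x|^3$, which is in $C^{2,1}$. □

The term $|x|^3$ is even, whereas the cubic term of a $C^3$ function is odd. Comparing two opposite critical directions therefore yields new information. Define

$$V\triangleq D\cap(-D),\qquad Y(d)\triangleq\{y\in Y:d'H(y)d\ge0\},$$
$$Z(d)\triangleq\{z:a^kz+d'H^kd\le0\ \text{ for all }k\}.$$

**Theorem 2.2.** *A Further Necessary Condition.* Let $p\in M(C^3)$, $d\in V$, and $Z(d)\ne\varnothing$. Then there are $y^+,y^-\in Y(d)$ such that

$$d'H(y^+)e\ \ge\ 0\ \ge\ d'H(y^-)e\quad\text{for all }e\in D, \tag{5}$$

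and such that either $y^+\ne y^-$, or $d'H(y^+)z$ is constant for $z\in Z(d)$.

**Proof.** Take $C^3$ functions $f^k$ with datum $p$ and a local minimum at $0$. Let $c^k$ be their cubic terms, and put $\beta_k(z)=\frac12d'H^kz+c^k(d)$. Since $a^kd=0$,

$$f^k(td+\tfrac12t^2z+t^3w)=\tfrac12t^2(a^kz+d'H^kd)+t^3(a^kw+\beta_k(z))+o(t^3).$$

Fix $z\in Z(d)$, and let $A$ be the set of $k$ for which the coefficient of $t^2$ vanishes. No $w$ satisfies $a^kw+\beta_k(z)<0$ for all $k\in A$, since otherwise all the $f^k$ would be negative for small $t>0$. By linear programming duality, some $y\in Y$ supported in $A$ has $y'\beta(z)\ge0$. This $y$ satisfies $d'H(y)d=0$, so it belongs to $Y(d)$.

The set $Y(d)$ is compact and convex, $Z(d)$ is convex, and $y'\beta(z)$ is affine in each argument. The minimax theorem therefore gives one $y^+\in Y(d)$ that serves for all $z\in Z(d)$. Replacing $d$ by $-d$ changes the sign of $\beta$ and leaves $Y(d)$ and $Z(d)$ unchanged. Hence there is also $y^-\in Y(d)$, with

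$$(y^+)'\beta(z)\ \ge\ 0\ \ge\ (y^-)'\beta(z),\qquad z\in Z(d).$$

Since $Z(d)+D\subset Z(d)$, this implies (5). If $y^+=y^-$, then $(y^+)'\beta$ vanishes on $Z(d)$, which gives the last assertion. □

**Corollary 2.2.** Let $p\in M(C^3)$ and $d\in V$. Suppose that $Y(d)=\{y\}$ and $d'H(y)d=0$. Then

$$d'H(y)\in\operatorname{span}\{a^k:y_k>0\}. \tag{6}$$

**Proof.** The linear program $\min\{\lambda:a^kz+d'H^kd\le\lambda\text{ for all }k\}$ has value $0$, and $y$ is its only dual solution. A solvable linear program has a strictly complementary pair of solutions (Ref. 11). So some $z_0\in Z(d)$ satisfies strictly all the inequalities with $y_k=0$.

Thus $z_0+z\in Z(d)$ for every small $z$ annihilated by $\{a^k:y_k>0\}$. By Theorem 2.2, $d'H(y)z=0$ for these $z$. □

**Example 2.1.** Consider the datum

$$p^0=x_1x_2,\qquad p^1=-x_2,\qquad p^2=x_2-x_1^2.$$

The cone $D$ is the $x_1$-axis. Ben-Tal's condition holds, even with the fixed multiplier $y=(1,0,0)$. Adding $|x_1|^3$ to the objective makes the origin a minimizer.

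For $d=(1,0)'$, however, $Y(d)=\{y\}$ and $d'H(y)=(0,1)$, while $a^0=0$. So (6) fails, and *no $C^3$ problem with these gradients and Hessians has a local minimum at the origin*.

This can also be seen directly. Each parabola $(t,\theta t^2)$ with $0<\theta<1$ is feasible for small $|t|$. Along it, the objective is $(\theta+\gamma)t^3+o(t^3)$, where $\gamma$ is the Taylor coefficient of $x_1^3$. For $\theta\ne-\gamma$, this changes sign.

In this example, $V$ and $Y$ both have dimension one. The next result shows that neither dimension can be zero.

**Proposition 2.1.** Let $p\in B$. If $V=\{0\}$, or if $Y$ is a single point, then $p\in M(\Pi_4)$.

**Proof.** Put $\ell(x)=-\sum_ka^kx$, so that

$$\operatorname{dist}(d,V)\le C\ell(d),\qquad d\in D. \tag{7}$$

Each $c^k$ below is either $0$ or $\kappa\ell(x)|x|^2$, with $\kappa$ large. Then (3) holds whenever $\Phi_c(x)\le0$ and $|x|\le1/\kappa$. Its constant, like the constants $C$ below, is independent of $\kappa$.

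Let $V=\{0\}$, and use the nonzero cubic term for every $k$. If $x\neq0$ is small and $\Phi_c(x)\le0$, then (3) and (7) give $\ell(x)\ge|x|/C$. By (4), $\Phi_c(x)\ge(\kappa/C-K)|x|^3>0$, a contradiction. So $\Phi_c\ge0$ near $0$, and Lemma 2.1 applies.

Now let $Y=\{y\}$, with support $S$. Fix $i\in S$ and put $S'=S\setminus\{i\}$. Uniqueness of $y$ implies that the $a^k$, $k\in S'$, are independent. By strict complementarity, some $\bar d\in D$ has $a^k\bar d<0$ for all $k\notin S$. Hence $D$ spans
$$T=\{x:a^kx=0,\ k\in S'\}.$$
An analytic change of variables, with the identity as its derivative at $0$, makes the $p^k$, $k\in S'$, linear. It preserves the gradients, $H(y)$, and membership in $M(C^{3,1})=M(\Pi_4)$. We may thus assume that $H^k=0$ for $k\in S'$.

The form $q(x)=\frac12x'H(y)x$ is nonnegative on $D$. Write $V=V_0\oplus V_1$, where $q$ vanishes on $V_0$ and is positive definite on $V_1$. For $v\in V_0$ and $d\in D$, we have $q(d+tv)\ge0$ for all real $t$. Thus $V_0$ is $q$-orthogonal to $T$.

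Let $\pi:T\to V_1$ be the $q$-orthogonal projection. On $T$, the form $\hat q(x)=q(x-\pi x)$ is at most $q$, is nonnegative on $D$, and is invariant under translations by $V$. With (7), this gives

$$q(d+e)\ge-C\ell(d)|e|-C|e|^2,\qquad d\in D,\ e\in T. \tag{8}$$

Use the nonzero cubic term for $k=i$ only. Let $x$ be small, with $\Phi_c(x)\le0$, and put $\rho=-\sum_{k\in S'}y_ka^kx$. Since $a^kx\le0$ for $k\in S'$, we have $\rho\ge0$ and $\operatorname{dist}(x,T)\le C\rho$. Apply (8) to the component in $T$ of the vector $e$ in (3). We obtain

$$
\begin{aligned}
y_i\,(p^i+c^i)(x)&=\rho+q(x)+y_i\kappa\,\ell(x)|x|^2\\
&\ge(1-C|x|)\rho+(y_i\kappa-C)\,\ell(d)|x|^2-C(1+\kappa)|x|^4 .
\end{aligned}
$$

For large $\kappa$, this proves (2) with $\alpha=1$. □

## 3. Lower Bounds for Problems with Inequalities Only

We first show that MFCQ can be arranged at no cost. Given $p$, let $\hat p$ be the datum of the problem

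$$\min\sigma,\quad\text{subject to}\quad p^k(x)-\sigma\le0,\quad k=0,\dots,P.$$

Increasing $\sigma$ strictly decreases every constraint to first order, so $\hat p$ satisfies MFCQ.

**Lemma 3.1.** Let $\mathcal K$ be $C^2$ or $C^{3,\alpha}$, $0\le\alpha\le1$. Then $\hat p\in M(\mathcal K)$ if and only if $p\in M(\mathcal K)$.

**Proof.** If the functions $f^k$ show that $p\in M(\mathcal K)$, use the objective $\sigma$ and the constraints $f^k(x)-\sigma$.

Conversely, let an objective $F$ and constraints $F^k$ show that $\hat p\in M(\mathcal K)$. The equation $F(x,\sigma)=0$ has a solution $\sigma(x)=o(|x|^2)$ of class $\mathcal K$. The functions $g^k(x)=F^k(x,\sigma(x))$ have datum $p$. They cannot all be negative at a small $x$, because a slight decrease of $\sigma$ would then give a feasible point with $F<0$. The functions $g^k+|x|^4$ now show that $p\in M(\mathcal K)$. □

By Theorem 2.1 and Corollary 2.1, the lemma covers $B$ and $M(\Pi_4)$ as well.

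**Theorem 3.1.** *A Continuum of Best Conditions.* For every rational $\alpha\in(0,1)$, there is a datum satisfying MFCQ which belongs to $M(C^{3,\alpha})$ but to no $M(C^{3,\beta})$ with $\alpha<\beta\le1$.

**Proof.** By Lemma 3.1, we may disregard MFCQ. Write $\alpha=i/N$. The variables are $v_0,\dots,v_N,u,w\in R^2$. The objective is $p^0=w'v_0$, and the constraints are

$$p^1=|v_N|^2+u'v_0\le0, \tag{9}$$
$$\pm u_l-|v_0|^2\le0,\qquad \pm w_l-|v_i|^2\le0,\qquad l=1,2, \tag{10}$$
$$|v_j|^2-v_{j-1}'v_{j+1}\le0,\qquad 0<j<N. \tag{11}$$

At a feasible point, (9) and (10) give $|v_N|^2\le\sqrt2|v_0|^3$. If $v_i\ne0$, then (11) shows that all the $v_j$ are nonzero and that $\log|v_j|$ is convex in $j$. Whether or not $v_i=0$, therefore,

$$|v_i|^2\le|v_0|^{2-2\alpha}|v_N|^{2\alpha}\le\sqrt2\,|v_0|^{2+\alpha}.$$

By (10), $p^0\ge-2|v_0|^{3+\alpha}$. Adding $2|x|^{3+\alpha}$ to the objective proves that $p\in M(C^{3,\alpha})$.

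Now let $c$ be any list of cubic forms. Put $\kappa_j=2^{j^2-2Nj}$, so that
$$\kappa_0=1,\qquad \kappa_N\le\tfrac12,\qquad \kappa_{j-1}\kappa_{j+1}=4\kappa_j^2.$$
For small $t>0$ and a unit vector $e\in R^2$, define $x=(v,u,w)$ by

$$v_j=\kappa_j\,t^{1+j/(2N)}e,\qquad u=-\tfrac12t^2e,\qquad w=-\tfrac12|v_i|^2e .$$

Then $|x|/t\to1$ as $t\to0$, and

$$p^0=-\tfrac12\kappa_i^2t^{3+\alpha},\qquad p^1\le-\tfrac14t^3.$$

The functions in (10) are at most $-\frac12t^2$ and $-\frac12\kappa_i^2t^{2+\alpha}$, respectively. Those in (11) equal $-3\kappa_j^2t^{2+j/N}$. The exponents for (10) and (11) are less than three, so there the cubic terms are negligible, uniformly in $e$.

It remains to control $c^0$ and $c^1$. For fixed $t$, both $c^0(v,0,0)$ and $c^1(v,0,0)$ are odd continuous functions of $e$. They agree at some point of the circle. After replacing $e$ by $-e$ if necessary, their common value is nonpositive. Choose such an $e$ for each $t$.

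Since $u$ and $w$ are $O(t^2)$, we get $c^0(x),c^1(x)\le O(t^4)$. Consequently $\Phi_c(x)\le-\varepsilon|x|^{3+\alpha}$ at these points, for some $\varepsilon>0$ and all small $t$. By Lemma 2.1, $p\notin M(C^{3,\beta})$ for $\beta>\alpha$. □

We next consider the form of the best condition. Call a unit vector an *improving direction* of a problem if it is a limit of $x_i/|x_i|$, where the points $x_i\to0$ are feasible and $f^0(x_i)<0$. Improving directions are critical, and $0$ is a local minimizer exactly when there are none.

If (1) is solvable for a unit vector $d\in D$, then $d$ is improving for *every* $C^2$ problem with that datum. The failure of the best smooth condition cannot be localized in this way.

**Theorem 3.2.** *All Critical Directions May Be Needed.* For every $N\ge1$, there is a datum in $B$ which satisfies MFCQ, whose critical cone is a subspace of dimension $N+1$, and which has the following properties.

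(a) No $C^3$ problem with this datum has a local minimum at $0$.

(b) For every unit critical direction $d$ and every $\varepsilon>0$, some problem of degree three with this datum has all its improving directions within distance $\varepsilon$ of $\{d,-d\}$.

**Proof.** For $v,u\in R^{N+1}$, let $p$ consist of

$$p^0=\dots=p^N=u'v,\qquad \pm u_l-|v|^2,\quad l=1,\dots,N+1.$$

We use the datum $\hat p$, whose critical cone is $\{u=0,\ \sigma=0\}$. The multiplier concentrated on $p^0$ shows that $p\in B$, so $\hat p\in B$.

(a) Let $c$ be given. The map $e\mapsto(c^k(e,0)-c^0(e,0))_{k=1}^N$ from the sphere $S^N$ to $R^N$ is odd and continuous. By the Borsuk–Ulam theorem, it has a zero $e$. After a change of sign, $c^0(e,0)=\dots=c^N(e,0)\le0$.

At $v=te$, $u=-\frac12t^2e$, with $t>0$ small, we then have $\Phi_c\le-\frac12t^3+O(t^4)$. Lemmas 2.1(a) and 3.1 give (a).

(b) Regard $d$ as a vector in $v$-space. Let $s_0,\dots,s_N$ be the vertices of a regular simplex in $d^\perp$ centered at $0$. Then $\max_ks_k'v>0$ unless $v$ is a multiple of $d$. Put

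$$f^k=u'v+\kappa\,(s_k'v)|v|^2,\qquad k=0,\dots,N,$$

leave the other functions unchanged, and minimize $\sigma$ subject to $f^k\le\sigma$ for all $k$.

At a feasible point with $\sigma<0$, we have $v\neq0$ and $|u|\le\sqrt{N+1}\,|v|^2$. Hence $\max_k s_k'v<\sqrt{N+1}\,|v|/\kappa$. For large $\kappa$, this places $v/|v|$ within $\varepsilon$ of $\{d,-d\}$. An improving direction is critical, so its $u$- and $\sigma$-components vanish. It is therefore a limit of such vectors $v/|v|$. □

Thus any closed set of unit critical directions that omits one antipodal pair can be cleared of improving directions, although the whole sphere cannot.

A second obstacle is computational. Let $F$ denote a Boolean combination of polynomial inequalities with integer coefficients. The classes $\forall\mathbb R$ and $\exists\forall\mathbb R$ consist of the decision problems that reduce in polynomial time to the truth of real sentences $\forall\xi\,F(\xi)$ and $\exists\xi\,\forall\eta\,F(\xi,\eta)$, respectively. They are the real analogues of coNP and $\Sigma_2^p$. By (1), membership of a rational datum in $B$ is in $\forall\mathbb R$.

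For an integer polynomial $\varphi$, put
$$\omega(\varphi)=\max_{\xi\in[0,1]^{n_1}}\ \min_{\eta\in[0,1]^{n_2}}\varphi(\xi,\eta).$$
We use two known facts.

(F1) There is a fixed degree bound $\Delta$ such that deciding $\omega(\varphi)>0$, for $\deg\varphi\le\Delta$, is $\exists\forall\mathbb R$-complete (Ref. 12).

(F2) If $\deg\varphi\le\Delta$ and $\omega(\varphi)>0$, then $\omega(\varphi)\ge2^{-2^\nu}$, where $\nu$ is a fixed polynomial in the input length. Indeed, quantifier elimination (Ref. 13, Chapter 14) shows that $\omega(\varphi)$ is a root of a nonzero integer polynomial whose coefficients have singly exponential bit length.

**Theorem 3.3.** *Complexity of the Best Condition.* Let $\Pi_4\subset\mathcal K\subset C^3$. Deciding whether a rational datum belongs to $M(\mathcal K)$ is $\exists\forall\mathbb R$-hard, even for data in $B$ that satisfy MFCQ. If $\mathcal K\subset C^{3,1}$, the problem is $\exists\forall\mathbb R$-complete.

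**Proof.** A datum is in $M(\Pi_4)$ when there exist coefficients of degrees three and four, and a positive radius, such that every feasible point within that radius has $f^0\ge0$. This sentence has polynomial length. With Corollary 2.1, it gives the upper bound. Hardness is proved in two steps.

*Step 1.* Let $g_1,\dots,g_s$ be quadratic forms in $(v,w)$, where $v\in R^N$. Put

$$S=\{v:\ \text{some }w\text{ satisfies }g_j(v,w)<0\text{ for all }j\}.$$

This set is invariant under multiplication by nonzero scalars. Let $\ell_k(v)=v_k$ for $1\le k\le N$, and $\ell_0(v)=-\sum v_k$. With three more scalar variables $t,u,\lambda$, let $p$ consist of

$$p^k=tu+\lambda\ell_k(v),\quad k=0,\dots,N;\qquad \pm u-t^2;\qquad g_j(v,w),\quad j=1,\dots,s. \tag{12}$$

Here $D=\{u=0\}$. The average of $p^0,\dots,p^N$ is $tu$, which vanishes on $D$. Hence $p\in B$. We claim that

$$S\text{ not dense}\ \Rightarrow\ p\in M(\Pi_4),\qquad\qquad S\text{ dense}\ \Rightarrow\ p\notin M(C^3). \tag{13}$$

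Suppose that $S$ is not dense. By scaling, some cube $Q=\{v:\|v-\gamma\|_\infty\le N\}$ misses $S\cup\{0\}$. Let $c^k=-\ell_k(\gamma)t^3$ for $k\le N$, and let the other cubic terms be zero.

Assume that $\Phi_c<0$ at some point. Then $v\in S$ and $|u|<t^2$, so $t\neq0$ and

$$\ell_k(\lambda v-t^3\gamma)<|t|^3,\qquad k=0,\dots,N.$$

These $N+1$ numbers have sum zero, so each exceeds $-N|t|^3$. It follows that $\lambda v/t^3\in Q$, although this point lies in $S\cup\{0\}$. This contradiction shows that $\Phi_c\ge0$ everywhere, and so $p\in M(\Pi_4)$.

Suppose next that $S$ is dense, and let $c$ be arbitrary. Let $\gamma_k$ be the coefficient of $t^3$ in $c^k$, for $k\le N$, and let $\bar\gamma$ be the average of these numbers. Choose $\epsilon=\pm1$ with $\epsilon\bar\gamma\le0$. The equations $\ell_k(v)=\epsilon(\bar\gamma-\gamma_k)$ are solvable, since their right-hand sides have sum zero. By density, there is $(\bar v,\bar w)$ with all $g_j(\bar v,\bar w)<0$ and

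$$\ell_k(\bar v)+\epsilon\gamma_k\le\tfrac14,\qquad k=0,\dots,N.$$

For small $\tau>0$, consider the point

$$t=\epsilon\tau,\qquad u=-\tfrac12\epsilon\tau^2,\qquad\lambda=\tau^{7/4},\qquad(v,w)=\tau^{5/4}(\bar v,\bar w).$$

All coordinates except $t$ are $o(\tau)$. Thus $p^k+c^k\le-\frac14\tau^3+o(\tau^3)$ for $k\le N$. The other functions in (12) are negative and of order $\tau^2$ or $\tau^{5/2}$, so they dominate their cubic terms. Lemma 2.1(a) completes the proof of (13).

*Step 2.* Given $\varphi$ as in (F1), we construct the $g_j$ so that $S$ is dense exactly when $\omega(\varphi)\le0$. Consider the following strict inequalities of degree at most two, in $\zeta\in R^{n_1}$ and auxiliary unknowns:

$$0<\delta_0<\tfrac12,\qquad0<\delta_{i+1}<\delta_i^2\quad(0\le i<\nu_1),\qquad\delta\triangleq\delta_{\nu_1},$$
$$|\theta_i-\zeta_i^2|<\delta,\qquad|\xi_i(1+\theta_i)-1|<\delta,\qquad-\delta<\eta_j<1+\delta.$$

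Factor each monomial in $(\xi,\eta)$ of degree $2,\dots,\Delta$ as a variable times a lower monomial. Represent it by a new unknown, required to differ by less than $\delta$ from the product of the unknowns representing its two factors. Finally, require $\tilde\varphi<\delta$, where $\tilde\varphi$ is $\varphi$ with the monomials replaced by their unknowns.

Let $S_1$ be the set of $\zeta$ for which this system is solvable, and put $\xi_i(\zeta)=1/(1+\zeta_i^2)$.

If $\omega(\varphi)\le0$, then every $\zeta$ admits an $\eta$ in the cube with $\varphi(\xi(\zeta),\eta)\le0$. The exact values of $\theta$, $\xi$, and the monomials solve the system, with any admissible $\delta_i$. So $S_1=R^{n_1}$.

Conversely, in any solution, $\delta<2^{-2^{\nu_1}}$ and $|\xi_i-\xi_i(\zeta)|<4\delta$, and each $\eta_j$ is within $\delta$ of $[0,1]$. Induction on the degree of the monomials gives

$$\min_{\eta\in[0,1]^{n_2}}\varphi(\xi(\zeta),\eta)\le C(1+\|\varphi\|)\,2^{-2^{\nu_1}},\qquad\zeta\in S_1. \tag{14}$$

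Here $\|\varphi\|$ is the sum of the absolute values of the coefficients, and $C$ depends only on $\Delta$. Choose $\nu_1$, polynomially bounded, so that the right-hand side is less than $2^{-2^\nu}$. The map $\zeta\mapsto\xi(\zeta)$ is continuous and has dense image in the cube. Hence, if $\omega(\varphi)>0$, then (F2) shows that (14) fails on a nonempty open set. In that case $S_1$ is not dense.

Homogenize the inequalities to degree two with a variable $\zeta_0$, add the inequality $-\zeta_0^2<0$, and put $v=(\zeta_0,\zeta)$. The resulting set is $S=\{v:\zeta_0\ne0,\ \zeta/\zeta_0\in S_1\}$, which is dense exactly when $S_1$ is. By (13) and Lemma 3.1, $\hat p\in M(\mathcal K)$ if and only if $\omega(\varphi)>0$. □

**Remark 3.1.** A primal condition such as (1) asserts that a certain system has no solution. Let $\mathcal K$ be as in Theorem 3.3. Unless $\exists\forall\mathbb R=\forall\mathbb R$, no polynomial system that can be built from the datum in polynomial time describes $M(\mathcal K)$ in this way.

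## 4. Necessary Conditions for Problem (NLP)

We now admit equalities, using the elimination of Ref. 1, Section 3. After a reordering of the variables, the solutions of $r(x)=0$ near $0$ are
$$x=\psi(s)=(s,\theta(s)),\qquad s\in R^{n-m},$$
with $\theta$ analytic. The *reduced datum* $\tilde p$ consists of the second-order Taylor polynomials of the functions $p^k\circ\psi$.

**Lemma 4.1.** The datum $(p,r)$ is in $B$ if and only if $\tilde p$ is. The same holds for $M(\mathcal K)$, when $\mathcal K$ is $C^2$, $C^{2,1}$, $C^{3,\alpha}$, or $\Pi_4$.

**Proof.** The map $\psi$ takes parabolas in $s$ to curves $td+\frac12t^2z+O(t^3)$. The pairs $(d,z)$ so obtained are exactly those with $b^jd=0$ and $b^jz+d'G^jd=0$ for all $j$. Along such a curve, the first two derivatives of $p^k$ at $t=0$ are $a^kd$ and $a^kz+d'H^kd$. This proves the assertion about $B$.

Let $\mathcal K\neq\Pi_4$. Eliminating the equalities from a problem of class $\mathcal K$ with datum $(p,r)$ gives a problem of class $\mathcal K$ with datum $\tilde p$. Conversely, if the functions $g^k$ show that $\tilde p\in M(\mathcal K)$, take

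$$h^j=r^j,\qquad f^k(x)=p^k(x)+[g^k(s)-p^k(\psi(s))],$$

where $s$ denotes the first $n-m$ coordinates of $x$. This problem has datum $(p,r)$ and reduces to the problem given by the $g^k$.

For $\mathcal K=\Pi_4$, the first implication follows from the case $C^{3,1}$ and Corollary 2.1. For the converse, replace the bracket by its cubic Taylor term plus $K|s|^4$, with $K$ so large that the bracket strictly increases for small $s\ne0$. □

**Theorem 4.1.** For Problem (NLP) with independent equality gradients, and for $0<\alpha<\beta<1$,

$$B=M(C^2)=M(C^{2,1})\supsetneq M(C^3)\supsetneq M(C^{3,\alpha})\supsetneq M(C^{3,\beta})\supsetneq M(C^{3,1})=M(\Pi_4).$$

Each strict inclusion is witnessed by a datum without equalities that satisfies MFCQ.

**Proof.** The equalities follow from Theorem 2.1, Corollary 2.1, and Lemma 4.1. The first strict inclusion follows from Example 2.1 and Lemma 3.1. For each of the others, apply Theorem 3.1 to a rational number between the two exponents. □

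**Remark 4.1.** Reduction identifies the critical directions and the multipliers of the two problems. Since $\nabla L=0$, it restricts $\nabla^2L$ to the subspace $\{b^jx=0\text{ for all }j\}$. Proposition 2.1 therefore holds for Problem (NLP). So does Corollary 2.2, with $\nabla^2L$ in place of $H(y)$ and with the $b^j$ added to the span in (6).

## 5. Sufficient Conditions

For completeness, we record the elementary fact that smoothness gives no corresponding gain on the sufficient side. Theorem 4.1 of Ref. 1 requires, for every nonzero $d\in D$, a multiplier with $d'\nabla^2L\,d>0$.

**Proposition 5.1.** If a datum violates this requirement, then some problem of degree at most three with that datum has no local minimum at $0$.

**Proof.** Suppose that a nonzero $d\in D$ has no such multiplier. By Farkas' lemma and the independence of the $b^j$, some $z$ solves (1) with $\le$ in place of $<$. Choose a curve $x(t)=td+\frac12t^2z+O(t^3)$ on which $r=0$. Then $p^k(x(t))\le Ct^3$ for all $k$ and all small $t>0$.

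Take $h^j=r^j$ and $f^k=p^k-K(d'x)^3$. For large $K$, all the $f^k$ are negative on the curve for small $t>0$. □
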